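# An Elementary Proof of Duality and Optimality for the Distributionally Robust Infinite-Horizon LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the infinite-horizon distributionally robust LQR of Hajar, Kargin, Malik and Hassibi. A causal, linear, time-invariant controller for a stabilizable plant faces every disturbance law in a Wasserstein-2 ball around a white nominal law. We give a short, self-contained proof of their two main theorems: strong duality holds, and for each multiplier above the optimal $H_\infty$ cost the dual game has a unique saddle point, characterized by two frequency-domain equations. The proof completes one square for each player, caps the gain of the adversary, and shows that the cap is never reached. It needs no transport duality, Toeplitz eigenvalue asymptotics, minimax theorem or KKT theory. One clause of the original statement needs a proviso. The formula for the worst-case disturbance against a fixed controller requires a scalar equation to have an admissible root. We show that the root exists for finite-order stabilizing controllers with nonzero cost, and that it can fail to exist for others.

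## I. Introduction

A controller is usually designed for one model of its disturbances and operated under another. The $H_2$ design trusts the model completely, while the $H_\infty$ design trusts only an energy bound [9]. Distributionally robust (DR) control lies between the two: it minimizes the largest expected cost over all laws near a nominal one.

For Wasserstein-2 balls that allow correlation in time, the finite-horizon problem is well understood. Al Taha, Yan and Bitar [4] dualize the worst-case expectation using general transport duality (see [5]). Nylöf et al. [6] prove that affine policies are optimal for elliptical nominal laws. The infinite horizon was treated by Kargin et al. for regret [2], [3], and by Hajar et al. for the LQR cost [1].

The infinite-horizon proofs go through several layers. The duality theorem of [1] is referred to [2], which starts from finite-horizon duality, passes to the limit through Toeplitz asymptotics, and introduces the disturbance spectrum by Fenchel duality. The optimality theorem is then derived from the KKT conditions of an infinite-dimensional max-min problem. The appendix of [1] starts from a maximizer of that problem and does not argue that one exists.

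### A. Contributions

We prove Theorems 1 and 2 of [1] in their original setting: a stabilizable plant, linear time-invariant disturbance feedback, and a white nominal disturbance. Vector disturbances and unstable plants are included. No result of [1]–[8] is used.

*a) Duality from One Identity.* Completing a square on the whole time axis bounds the worst-case cost at every finite horizon by the infinite-horizon dual value. Filtering the nominal noise gives the matching lower bound. The finite-horizon problems are never solved.

*b) A Saddle Point from a Cap.* With the adversary's gain capped, the controller faces an unconstrained convex problem in a Hilbert space. One inequality, used first in integrated form and then pointwise, shows that the cap is inactive. This gives existence and an explicit bound on the worst-case spectrum. Uniqueness and the minimax equality then follow from the two squares.

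*c) A Necessary Proviso.* The formula in [1] for the worst-case disturbance involves the root of a scalar equation. We prove the formula whenever an admissible root exists, and give a controller for which none does. The duality formula and the optimality theorem need no such proviso.

*d) Comparison to Earlier Work.* The theorems, the use of the Wiener–Hopf method [10], and the algebra that turns stationarity into (11) come from [1], [2]. Describing a Wasserstein ball through square-root factors is known in finite dimensions; see [7, Lemma 1.2]. Our treatment of the case without a root adapts the "hard case" of trust-region methods [14]. The segment argument in Lemma 6 comes from a classical proof of the minimax theorem [12, Ch. VI]; see also [13]. Truncation followed by an a priori estimate is a standard variational device, and our pointwise estimate resembles the scalar formula in [8, Cor. III.5]. The contribution here is the combination of these ideas into a direct proof.

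## II. Preliminaries and Problem Setup

### A. Notations

We identify a time-invariant operator with its transfer function $Y(z)=\sum_k Y_kz^{-k}$ on the unit circle. All coefficients are real. This property is preserved by adjoints, products, and spectral functions of Hermitian $Y$. The Euclidean and Frobenius norms are written $|\cdot|$, and

$$\operatorname{Tr}Y=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}Y(e^{j\omega})\,d\omega,\qquad \|Y\|_2^2=\operatorname{Tr}(Y^*Y).$$

The operator norm is $\|Y\|_\infty$. The causal subspaces of $L_2$ and $L_\infty$ are $H_2$ and $H_\infty$. The brackets $\{Y\}_+$ and $\{Y\}_-$ keep the terms with $k\ge0$ and $k<0$, respectively. Pointwise relations hold almost everywhere. A spectrum $M\succ0$ is an integrable function with positive-definite values.

Three textbook facts are used.

- **(F1)** If $(A,B_u)$ is stabilizable, there is $P\succ0$ with $P=I+A^\top PA-K_{\rm lqr}^\top R_eK_{\rm lqr}$ and $A-B_uK_{\rm lqr}$ stable. Here $R_e=I+B_u^\top PB_u$ and $K_{\rm lqr}=R_e^{-1}B_u^\top PA$ [10].
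- **(F2)** If $M\succ0$ and $M,M^{-1}\in L_\infty$, then $M=LL^*$ with $L,L^{-1}\in H_\infty$. This *canonical factor* is unique up to a constant orthogonal matrix on the right [11].
- **(F3)** A finite, convex, lower semicontinuous and coercive function on a Hilbert space attains its minimum [12, Ch. II].

### B. Linear-Quadratic Control

The plant is

$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad x_0=0,\quad w_t\in\mathbb R^p,\tag{1}$$

with $(A,B_u)$ stabilizable. After positive-definite weights are absorbed into the coordinates, the cost is $\operatorname{cost}_T=\sum_{t<T}(|x_t|^2+|u_t|^2)$.

*a) Control.* A policy $K\in\mathscr K$ is any causal series, acting by $u_t=\sum_{s=0}^tK_{t-s}w_s$. With the causal series $F=(zI-A)^{-1}B_u$ and $G=(zI-A)^{-1}B_w$, set

$$\mathcal T_K=\begin{bmatrix}FK+G\\K\end{bmatrix},\qquad \Gamma_K=\mathcal T_K^*\mathcal T_K.\tag{2}$$

Let $\mathscr K_2$ be the set of policies with $\mathcal T_K\in H_2$. For other policies, $\|\Gamma_K\|_\infty$ and $\operatorname{Tr}(\Gamma_KM)$ are $+\infty$.

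*b) A Change of Input.* The following standard substitution [9] lets us treat stable and unstable plants together. Put $v_t=R_e^{1/2}(u_t+K_{\rm lqr}x_t)$. Then $v=\Delta u+Dw$, where

$$\Delta=R_e^{1/2}(I+K_{\rm lqr}F),\qquad D=R_e^{1/2}K_{\rm lqr}G,$$

and $\Delta$ has a causal inverse. In the inputs $(v,w)$ the state matrix is $A-B_uK_{\rm lqr}$, so $(x,u)=\Theta v+Zw$ with $\Theta,Z$ stable and rational. When $w=0$, (F1) gives

$$|x_t|^2+|u_t|^2=|v_t|^2+x_t^\top Px_t-x_{t+1}^\top Px_{t+1}.$$

Summing over $t$ shows that $\Theta$ is an isometry. Therefore

$$\begin{bmatrix}F\\I\end{bmatrix}=\Theta\Delta,\qquad \begin{bmatrix}G\\0\end{bmatrix}=\Theta D+Z,\qquad\Theta^*\Theta=I.\tag{3}$$

In particular $\Delta^*\Delta=I+F^*F$, and $\Delta$ is the factor used in [1].

To each policy attach $V=\Delta K+D$. Then $\mathcal T_K=\Theta V+Z$ and $V=R_e^{1/2}[K_{\rm lqr}\ \ I]\mathcal T_K$. So $K\mapsto V$ is an affine bijection from $\mathscr K_2$ onto $H_2$.

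By (3), the non-causal optimum $K_\circ=-(I+F^*F)^{-1}F^*G$ corresponds to $V_\circ=-\Theta^*Z$. Hence $\Theta^*\mathcal T_{K_\circ}=0$, and for $K\in\mathscr K_2$,

$$\Gamma_K=(V-V_\circ)^*(V-V_\circ)+\Gamma_{K_\circ}.\tag{4}$$

For $L\in H_2$ the series $DL$ is causal, so

$$\{\Delta K_\circ L\}_+=\{V_\circ L\}_+-DL,\qquad\{\Delta K_\circ L\}_-=\{V_\circ L\}_-.\tag{5}$$

For unstable $A$, (5) is the meaning of the brackets: as in [1, App. IV], the poles of $A$ belong to the causal part.

### C. Distributionally Robust LQR Control

The nominal disturbance $(w_{\circ,t})_{t\in\mathbb Z}$ is white, that is, $\mathbb E\,w_{\circ,t}w_{\circ,s}^\top=\delta_{ts}I$. This is the assumption $\mathcal M_\circ=I$ of [1]. Fix $r>0$. The ambiguity set $\mathscr W_T$ consists of the laws of $(w_t)_{0\le t<T}$ that admit a coupling with $w_\circ$ such that $\sum_{t<T}\mathbb E|w_t-w_{\circ,t}|^2\le r^2T$. It is the Wasserstein-2 ball of radius $r\sqrt T$.

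**Definition 1 (Worst-case expected cost).** For $K\in\mathscr K$,

$$C_T(K)=\sup_{\mathbb P\in\mathscr W_T}\mathbb E_{\mathbb P}[\operatorname{cost}_T],\qquad C(K,r)=\lim_{T\to\infty}\frac1TC_T(K).\tag{6}$$

**Problem 1 (Infinite-horizon DR-LQR).** Minimize $C(K,r)$ over $K\in\mathscr K$.

## III. Main Theoretical Results

We state the two theorems of [1] under the assumptions of Section II.

**Theorem 1 (Strong duality).** *For every $K\in\mathscr K$, the limit in (6) exists in $[0,\infty]$ and*

$$C(K,r)=\inf_{\gamma\ge0}\ \sup_{M\succ0}\ \gamma r^2+\gamma\operatorname{Tr}(2\sqrt M-M-I)+\operatorname{Tr}(\Gamma_KM).\tag{7}$$

*Thus Problem 1 is equivalent to minimizing the supremum in (7) jointly over $(K,\gamma)$.*

*Suppose that $\gamma_\star>\|\Gamma_K\|_\infty$ satisfies*

$$\operatorname{Tr}\Big[\big((I-\gamma_\star^{-1}\Gamma_K)^{-1}-I\big)^2\Big]=r^2.\tag{8}$$

*Then $\gamma_\star$ attains the infimum, and $w_\star=(I-\gamma_\star^{-1}\Gamma_K)^{-1}w_\circ$ is a worst-case disturbance: its law lies in every $\mathscr W_T$, and its average expected cost tends to $C(K,r)$. Such a root exists for every $r>0$ if $K\in\mathscr K_2$ and $\Gamma_K$ is Lipschitz and not identically zero, for instance if $\mathcal T_K$ is stable, rational and nonzero.*

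*Proof.* The argument rests on Lemma 4 and is given in Appendix I. ∎

**Remark 1.** The existence of the root, which [1] takes for granted, can fail. Consider the scalar plant $x_{t+1}=u_t+w_t$, for which $\Gamma_K=2|K+\frac12|^2+\frac12$. By (F2) there is $K\in H_\infty$ with $\Gamma_K(e^{j\omega})=3-|\omega|^{1/4}$ on $[-\pi,\pi]$. For every $\gamma_\star\ge3=\|\Gamma_K\|_\infty$, the left side of (8) is at most $\frac9\pi\int_0^\pi\omega^{-1/2}d\omega<11$. So there is no admissible root when $r\ge4$. Formula (7) still holds.

For fixed $\gamma>0$, the objective in (7) equals $\gamma(r^2-p)+\gamma\Phi_\gamma(K,M)$, where

$$\Phi_\gamma(K,M)=\operatorname{Tr}(2\sqrt M-M)+\gamma^{-1}\operatorname{Tr}(\Gamma_KM).$$

**Theorem 2 ($\gamma$-optimal solution).** *Let $\gamma>\gamma_{H_\infty}:=\inf_{K\in\mathscr K}\|\Gamma_K\|_\infty$. Then*

$$\inf_{K\in\mathscr K}\sup_{M\succ0}\Phi_\gamma(K,M)=\sup_{M\succ0}\inf_{K\in\mathscr K}\Phi_\gamma(K,M),\tag{9}$$

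*and $\Phi_\gamma$ has exactly one saddle point $(K_\gamma,M_\gamma)$. The spectrum $M_\gamma$ is bounded and $M_\gamma\succeq I$. The policy $K_\gamma$ and the canonical factor $L_\gamma$ of $M_\gamma$ solve*

$$K=\Delta^{-1}\{\Delta K_\circ L\}_+L^{-1},\tag{10}$$

$$L^*L=\frac14\Big(I+\sqrt{I+4\gamma^{-1}(S_L^*S_L+U_L^*U_L)}\Big)^2,\tag{11}$$

*where $S_L=\{\Delta K_\circ L\}_-$ and $U_L=\mathcal T_{K_\circ}L$. Conversely, every solution of (10)–(11) with $L,L^{-1}\in H_\infty$ has $K=K_\gamma$ and $LL^*=M_\gamma$.*

*Proof.* Section IV constructs the saddle point, and Appendix II deduces the statement. ∎

**Remark 2.** Every maximizer or near-maximizer $M$ used below is bounded and satisfies $M\succeq I$. Both theorems therefore also hold if $M$ ranges only over bounded operators with bounded inverse.

**Corollary 3.** *For $\gamma>\gamma_{H_\infty}$, the policy $K_\gamma$ is stabilizing, with $\|\mathcal T_{K_\gamma}\|_\infty^2<\gamma$. If $r=\|\sqrt{M_\gamma}-I\|_2$, it is the unique solution of Problem 1.*

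## IV. Construction of the Saddle Point

We use $X=\sqrt M$ as the adversary's variable and set

$$\Psi_\gamma(K,X)=\|\mathcal T_KX\|_2^2-\gamma\|X-I\|_2^2,\tag{12}$$

with value $+\infty$ for $K\notin\mathscr K_2$. The objective in (7) is then $\gamma r^2+\Psi_\gamma$, and $\Phi_\gamma=p+\gamma^{-1}\Psi_\gamma$.

### A. The Two Best Responses

**Lemma 4 (The adversary's square).** *Let $\gamma>\|\Gamma_K\|_\infty$ and $Y=(I-\gamma^{-1}\Gamma_K)^{-1}$. For $X,X_\circ\in L_2$ of the same size, with $p$ rows,*

$$\|\mathcal T_KX\|_2^2-\gamma\|X-X_\circ\|_2^2=\gamma\operatorname{Tr}\big(X_\circ^*(Y-I)X_\circ\big)-\big\|(\gamma I-\Gamma_K)^{1/2}(X-YX_\circ)\big\|_2^2.\tag{13}$$

*In particular, $Y$ is the unique maximizer of $\Psi_\gamma(K,\cdot)$, and the maximum is $\gamma\operatorname{Tr}(Y-I)$.*

*Proof.* Expand both sides and use $(\gamma I-\Gamma_K)Y=\gamma I$. Then take $X_\circ=I$. ∎

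The function $V_\circ$ is rational with no poles on the circle, so its coefficients decay geometrically. Hence $\beta=\sum_{k\ge1}\sqrt k\,|(V_\circ)_{-k}|$ is finite.

**Lemma 5 (The controller's square).** *Let $X=\sqrt{LL^*}$ with $L,L^{-1}\in H_\infty$. The policy (10) is the unique minimizer of $\Psi_\gamma(\cdot,X)$. For this policy, pointwise,*

$$L^*\Gamma_KL=S_L^*S_L+U_L^*U_L,\qquad |S_L|\le\beta\|X\|_2.\tag{14}$$

*Proof.* By (4), (5) and the orthogonality of causal and strictly anticausal functions,

$$\|\mathcal T_KX\|_2^2=\|\mathcal T_KL\|_2^2=\|VL-\{V_\circ L\}_+\|_2^2+\|S_L\|_2^2+\|U_L\|_2^2.$$

The unique minimizer is $V=\{V_\circ L\}_+L^{-1}\in H_2$, which is (10) by (5). It satisfies $(V-V_\circ)L=-S_L$, so (4) gives the identity in (14). Finally,

$$S_L(z)=\sum_{k\ge1}(V_\circ)_{-k}\sum_{i=0}^{k-1}L_iz^{k-i}.$$

By Cauchy–Schwarz, the inner sum has norm at most $\sqrt k\,\|L\|_2=\sqrt k\,\|X\|_2$. ∎

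### B. Capping the Adversary

Fix $\gamma>\gamma_{H_\infty}$. Choose a policy $\bar K$ and $\theta\in(0,1)$ with $\Gamma_{\bar K}\preceq\theta\gamma I$. By (4), also $\Gamma_{K_\circ}\preceq\theta\gamma I$. Put

$$a=\frac{\sqrt p}{1-\theta},\qquad b=a+\frac{\beta a}{\sqrt{\gamma(1-\theta)}}.$$

**Lemma 6 (Mutual best responses).** *There are $K\in\mathscr K_2$ and $X$ with $I\preceq X\preceq bI$ such that*

$$K\text{ minimizes }\Psi_\gamma(\cdot,X),\qquad X^{-1}=I-\gamma^{-1}\Gamma_K.\tag{15}$$

*Proof.* Fix a cap $c>b$ and write $\Psi=\Psi_\gamma$.

*Step 1: the capped problem has a minimizer.* For $t\ge0$, the function $s\mapsto ts^2-\gamma(s-1)^2$ is maximized over $[0,c]$ at

$$\varphi(t)=\frac1{\max\{1-t/\gamma,\ 1/c\}}\in[1,c].$$

Let $K\in\mathscr K_2$ and $0\preceq X\preceq cI$. At each frequency take orthonormal eigenvectors $e_i$ of $\Gamma_K$, with eigenvalues $t_i$, and put $s_i=|Xe_i|\le c$. Then

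$$|\mathcal T_KX|^2-\gamma|X-I|^2\le\sum_i\big(t_is_i^2-\gamma(s_i-1)^2\big),$$

with equality for $X_K:=\varphi(\Gamma_K)$. Therefore

$$J(K):=\max_{0\preceq X\preceq cI}\Psi(K,X)=\Psi(K,X_K).$$

As a function of $V\in H_2$, $J$ is finite and is a supremum of continuous convex functions. It is coercive, because $J(K)\ge\Psi(K,I)\ge\|V-V_\circ\|_2^2$. By (F3) it has a minimizer. From now on $K$ denotes this minimizer and $X=X_K$.

*Step 2: $K$ is a best response to $X$.* For $K'\in\mathscr K_2$ and $0<s<1$, let $K^s=(1-s)K+sK'$ and $X^s=X_{K^s}$. Then

$$\Psi(K,X^s)\le J(K)\le J(K^s)=\Psi(K^s,X^s)\le(1-s)\Psi(K,X^s)+s\Psi(K',X^s).$$

Thus $\Psi(K,X^s)\le\Psi(K',X^s)$. As $s\to0$, $X^s\to X$ pointwise, since $\varphi$ is continuous, and $X^s\preceq cI$ throughout. Dominated convergence gives $\Psi(K,X)\le\Psi(K',X)$.

*Step 3: the cap is not reached.* The definition of $\varphi$ gives $X^{-1}\succeq I-\gamma^{-1}\Gamma_K$. Multiply by $X$ on both sides, take the trace, and use $\operatorname{tr}X\le\sqrt p\,|X|$. This yields, pointwise,

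$$|X|^2\le\sqrt p\,|X|+\gamma^{-1}|\mathcal T_KX|^2.\tag{16}$$

First integrate (16). Step 2 gives $\|\mathcal T_KX\|_2^2\le\|\mathcal T_{\bar K}X\|_2^2\le\theta\gamma\|X\|_2^2$. Hence $(1-\theta)\|X\|_2^2\le\sqrt p\,\|X\|_2$, that is, $\|X\|_2\le a$.

Now use (16) pointwise. Since $I\preceq X\preceq cI$, the spectrum $X^2$ has a canonical factor $L$. By Step 2 and Lemma 5,

$$|\mathcal T_KX|^2=|S_L|^2+|U_L|^2\le\beta^2a^2+\theta\gamma|X|^2.$$

Substituting in (16) gives $|X|^2\le a|X|+(b-a)^2$, so $|X|\le b<c$. Every eigenvalue $\varphi(t_i)$ of $X$ is therefore below the cap, which means $1/\varphi(t_i)=1-t_i/\gamma$. This proves (15). ∎

## V. Future Work

Whiteness of the nominal disturbance makes the capped best response a spectral function of $\Gamma_K$. A colored, matrix-valued nominal spectrum would call for a different cap. We have also not addressed the convergence of the fixed-point iteration of [1], where the bound of Lemma 6 may be useful.

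## Appendix I. Proof of the Duality Theorem

### Proof of Theorem 1

Fix $K$ and omit it from the notation. Let $\mathcal T^{(t)}$ be $\mathcal T$ truncated to the lags $0,\dots,t$. If $K\notin\mathscr K_2$, the nominal expected cost at time $t$ is $\|\mathcal T^{(t)}\|_2^2\to\infty$, so both sides of (7) are infinite. Assume $K\in\mathscr K_2$, and put

$$\lambda=\|\Gamma\|_\infty,\qquad h(\gamma)=\gamma r^2+\sup_{X\succ0}\Psi_\gamma(K,X),$$

$$\sigma=\sup\big\{\|\mathcal TX\|_2^2:\ X\in L_\infty,\ X\succeq I,\ \|X-I\|_2\le r\big\}.$$

By (12), $h(\gamma)\ge\sigma$ for every $\gamma\ge0$. So (7) follows from the chain

$$\sigma\le\liminf_T\frac{C_T}T\le\limsup_T\frac{C_T}T\le\inf_{\gamma>\lambda}h(\gamma)\le\sigma,$$

where an empty infimum is $+\infty$. We prove the three nontrivial inequalities in order.

*Step 1: filtering the nominal noise.* Let $X$ be feasible for $\sigma$, and let $w=Xw_\circ$. Then $\mathbb E|w_t-w_{\circ,t}|^2=\|X-I\|_2^2\le r^2$, so the law of $w$ lies in every $\mathscr W_T$. Its expected cost at time $t$ is $\|\mathcal T^{(t)}X\|_2^2$, which tends to $\|\mathcal TX\|_2^2$. Its average cost has the same limit. This proves the first inequality.

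*Step 2: an upper bound at every horizon.* Let $\gamma>\lambda$ and $Y_\gamma=(I-\gamma^{-1}\Gamma)^{-1}$. By Lemma 4, $h(\gamma)=\gamma r^2+\gamma\operatorname{Tr}(Y_\gamma-I)$. Take any coupling allowed in $\mathscr W_T$. Apply (13) to the columns $\hat w=\sum_{t=0}^{T-1}w_tz^{-t}$ and $\hat w_\circ=\sum_{t=0}^{T-1}w_{\circ,t}z^{-t}$:

$$\operatorname{cost}_T\le\|\mathcal T\hat w\|_2^2\le\gamma\|\hat w-\hat w_\circ\|_2^2+\gamma\operatorname{Tr}\big(\hat w_\circ^*(Y_\gamma-I)\hat w_\circ\big).$$

Since $\mathbb E\,\hat w_\circ\hat w_\circ^*=TI$ at every frequency, taking expectations gives $C_T\le T\,h(\gamma)$.

*Step 3: closing the gap.* For $\mu<\lambda$, let $E_\mu(z)$ be the orthogonal projection onto the eigenvectors of $\Gamma(z)$ with eigenvalues above $\mu$. It is nonzero on a set of positive measure.

If $\lambda=\infty$, the choice $X=I+rE_\mu/\|E_\mu\|_2$ gives $\sigma\ge\mu r^2$ for all $\mu>0$. So $\sigma=\infty$.

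If $\lambda<\infty$, the function $\rho(\gamma)=\|Y_\gamma-I\|_2$ is continuous on $(\lambda,\infty)$ and tends to $0$ at infinity. There are two cases.

- Suppose $\rho(\gamma_\star)=r$ for some $\gamma_\star>\lambda$, which is (8). Then $Y_{\gamma_\star}$ is feasible for $\sigma$, and Lemma 4 gives $\|\mathcal TY_{\gamma_\star}\|_2^2=h(\gamma_\star)$. Hence $\sigma=h(\gamma_\star)$. By Step 1, $w_\star=Y_{\gamma_\star}w_\circ$ attains this value.
- Otherwise $\rho<r$ throughout. For $\delta>0$ take $\gamma=\lambda+\delta$ and $X=Y_\gamma+\tau E_{\lambda-\delta}$, with $\tau>0$ chosen so that $\|X-I\|_2=r$. Then $\|\tau E_{\lambda-\delta}\|_2\le2r$, and $\gamma I-\Gamma\preceq2\delta I$ on the range of $E_{\lambda-\delta}$. So (13) gives $\sigma\ge\|\mathcal TX\|_2^2\ge h(\lambda+\delta)-8\delta r^2$. Let $\delta\to0$.

*Existence of the root.* Suppose $\Gamma$ is Lipschitz and nonzero. Its top eigenvalue $\lambda_1(\omega)$ is Lipschitz and attains $\lambda>0$. By monotone convergence, as $\gamma\downarrow\lambda$,

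$$\rho(\gamma)^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\lambda_1(\omega)^2}{(\gamma-\lambda_1(\omega))^2}\,d\omega\longrightarrow\infty.$$

So the first case occurs for every $r>0$. ∎

## Appendix II. Proof of the Optimality Theorem

### Proof of Theorem 2

*The saddle point.* Let $(K,X)$ satisfy (15), with $X$ bounded and positive definite. Then $X\succeq I$ and $\|\Gamma_K\|_\infty<\gamma$. By Lemmas 4 and 5,

$$\Psi_\gamma(K,X')\le\Psi_\gamma(K,X)\le\Psi_\gamma(K',X)\qquad\text{for all }K',X',$$

and the two inequalities are strict unless $X'=X$ and $K'=K$, respectively. So $(K,X^2)$ is a saddle point of $\Phi_\gamma$. Any saddle point $(K',X')$ of $\Psi_\gamma$ satisfies

$$\Psi_\gamma(K',X)\le\Psi_\gamma(K',X')\le\Psi_\gamma(K,X'),$$

which forces $(K',X')=(K,X)$. Lemma 6 supplies a pair satisfying (15). Hence the saddle point exists and is unique, $I\preceq M_\gamma\preceq b^2I$, and (9) holds.

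*The equations.* It remains to show that (10)–(11) is equivalent to (15) when $L,L^{-1}\in H_\infty$ and $X=\sqrt{LL^*}$. By Lemma 5, (10) is the first half of (15). Assume it, and put $N=L^*L$.

The map $s\mapsto s^2-s$ is negative on $(0,1)$. It maps $[1,\infty)$ onto $[0,\infty)$ with inverse $t\mapsto\frac12(1+\sqrt{1+4t})$. So (11) is equivalent to

$$N-\sqrt N=\gamma^{-1}(S_L^*S_L+U_L^*U_L).\tag{17}$$

The matrix $L^*X^{-1}L$ is positive definite and its square is $N$, so it equals $\sqrt N$. With (14), equation (17) becomes

$$L^*\big(I-X^{-1}-\gamma^{-1}\Gamma_K\big)L=0,$$

which is the second half of (15). ∎

**Note.** Allowing $L,L^{-1}\in H_2$ gives no further solutions. The bound on $S_L$ in (14) uses only $L\in H_2$. Equation (11) gives $N\succeq I$, and the trace of (17) gives $(1-\theta)|L|^2\le\sqrt p\,|L|+\gamma^{-1}|S_L|^2$. So $L$ and $L^{-1}$ are bounded.

### Proof of Corollary 3

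Let $X=\sqrt{M_\gamma}$. Lemma 6 gives $\Gamma_{K_\gamma}\preceq\gamma(1-1/b)I$, so $\mathcal T_{K_\gamma}\in H_\infty$ with the stated bound. If $r=\|X-I\|_2$, then $\gamma$ solves (8) for $K_\gamma$. Policies outside $\mathscr K_2$ have infinite cost. For $K\in\mathscr K_2$ with $K\ne K_\gamma$, Appendix I and Lemma 5 give

$$C(K_\gamma,r)=\|\mathcal T_{K_\gamma}X\|_2^2<\|\mathcal T_KX\|_2^2\le C(K,r).\qquad∎$$
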